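# Maximality and Continuity: A Short Proof

Claude

*Autonomous unpublished manuscript*

Crouzeix and Ocaña Anaya characterized the maximal monotone and the maximal cyclically monotone mappings on $\mathbb{R}^n$ by a continuity condition on the domain and another on the values. We give a short, self-contained proof for all mappings whose domain has at least two points. For one-point domains the statement is false. The proof treats both kinds of monotonicity together and uses only elementary facts on convex sets.

*Keywords:* Maximal monotonicity, cyclic monotonicity, almost convex sets, normal cone, separation

## 1. Introduction and notation

Convex optimization problems and monotone variational inequalities lead to inclusions of the form

$$\text{Find } a\in\mathbb{R}^n \text{ such that } 0\in\Gamma(a),$$

where $\Gamma:\mathbb{R}^n\rightrightarrows\mathbb{R}^n$ is monotone. Their theory usually requires $\Gamma$ to be maximal, a property defined by comparison with all other monotone mappings. Crouzeix and Ocaña Anaya [2, Theorem 5.3] showed how to read it on $\Gamma$ itself. Let $D$ be the closed convex hull of the domain, assumed not to be a single point, and let $S$ be dense in $D$. Then $\Gamma$ is maximal exactly when its domain is almost convex and, at each $x\in D$,

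$$\Gamma(x)=\Gamma_c(x,S)+N_D(x).\tag{1}$$

Here $\Gamma_c(x,S)$ is the closed convex hull of the limits of values of $\Gamma$ at points of $S\setminus\{x\}$ tending to $x$. The same criterion holds for cyclic monotonicity.

We prove this result as Theorem 4.2. The main difficulty is (1) at boundary points of $D$, where nearby values may be unbounded. We map the values into the unit ball, so that finite limits and normal directions form a single compact set. Formula (1) then follows from the fact that the convex hull of this set contains the origin. Earlier proofs, and the ideas borrowed from them, are discussed at the end of Section 4.

Throughout, $n\ge1$, $G\ne\emptyset$ is the graph of $\Gamma$, and $D=\overline{\mathrm{co}}\,(\mathrm{dom}\,\Gamma)$. For $x\in D$,

$$N_D(x)=\{z:\langle z,y-x\rangle\le0\ \ \forall y\in D\}.$$

Given $S\subseteq\mathbb{R}^n$, let $\Gamma_l(x,S)$ be the set of limits of sequences $y_k^*$ such that

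$$(y_k,y_k^*)\in G,\qquad y_k\in S\setminus\{x\},\qquad y_k\to x,\tag{2}$$

and let $\Gamma_c(x,S)=\overline{\mathrm{co}}\,\Gamma_l(x,S)$. A sum of sets is empty if one of its terms is empty.

We use the following textbook facts on convex sets in finite dimensions [10].

- **(A)** Two disjoint nonempty convex sets can be separated by a nonzero linear form. If $Z$ is compact and $0\notin\mathrm{co}\,Z$, some $h$ satisfies $\langle z,h\rangle<0$ for all $z\in Z$ (Gordan's alternative).
- **(B)** If $a\in\mathrm{int}\,D$ and $x\in D$, then $[a,x)$ lies in the convex set $\mathrm{int}\,D$, and $\langle z,a-x\rangle<0$ for every nonzero $z\in N_D(x)$. A nonzero normal exists at $x\in D$ exactly when $x$ is a boundary point.
- **(C)** If $x\in D$ and $\langle z,h\rangle\le0$ for all $z\in N_D(x)$, there are $t_k\downarrow0$ and $h_k\to h$ with $x+t_kh_k\in D$. In other words, the polar of the normal cone is the tangent cone.

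## 2. Monotonicity: definitions and chains

The mapping $\Gamma$ is *cyclically monotone* if

$$\sum_{i=1}^{p}\langle a_i^*,a_{i+1}-a_i\rangle\le0,\qquad a_{p+1}=a_1,$$

for every finite sequence of pairs $(a_i,a_i^*)\in G$. It is *monotone* if this holds for $p=2$. In either case it is *maximal* if no larger graph has the same property.

From now on, one of the two properties is fixed and $\Gamma$ is assumed to have it. In the cyclic case, a *chain* is a nonempty finite sequence $c=((a_1,a_1^*),\dots,(a_p,a_p^*))$ in $G$. In the monotone case we allow only $p=1$. A chain has a starting point $a_c=a_1$ and an affine function

$$f_c(x)=\sum_{i=1}^{p-1}\langle a_i^*,a_{i+1}-a_i\rangle+\langle a_p^*,x-a_p\rangle .$$

Joining two chains $c$ and $d$ into a cycle gives

$$f_c(a_d)+f_d(a_c)\le0.\tag{3}$$

Define

$$\overline\Gamma(x)=\{x^*: f_c(x)+\langle x^*,a_c-x\rangle\le0\ \text{ for every chain } c\}.\tag{4}$$

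Then $x^*\in\overline\Gamma(x)$ if and only if $G\cup\{(x,x^*)\}$ still has the chosen property. Indeed, (4) tests the cycles that pass once through $(x,x^*)$, and a cycle that passes several times splits into such cycles and trivial loops. Thus $\Gamma\subseteq\overline\Gamma$, with equality exactly when $\Gamma$ is maximal.

Chains of length one give

$$\langle y^*-x^*,y-x\rangle\ge0\qquad\text{for } (y,y^*)\in G,\ x^*\in\overline\Gamma(x).\tag{5}$$

By (4), $\overline\Gamma$ has a closed graph and convex values. Since every $a_c$ lies in $D$, we also have $\overline\Gamma(x)+N_D(x)=\overline\Gamma(x)$ for $x\in D$. Consequently

$$\Gamma_c(x,S)+N_D(x)\subseteq\overline\Gamma(x)\qquad\forall x\in D.\tag{6}$$

## 3. Continuity of the domain

Following Himmelberg [4], a set $C$ is *almost convex* if any finitely many of its points can be moved by arbitrarily small amounts to points whose convex hull lies in $C$. Such a set satisfies $\mathrm{co}\,C\subseteq\mathrm{cl}\,C$, so its closure is convex. The next lemma will supply this property for the domain of a maximal mapping.

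**Lemma 3.1.** *If $x\in\mathrm{int}\,D$, then $\overline\Gamma(x)\ne\emptyset$.*

*Proof.* Let $K\subset\mathbb{R}^n\times\mathbb{R}$ be the convex hull of the points $(a_c-x,f_c(x))$. If $(0,s)\in K$, there are chains $c_i$ and convex weights $\lambda_i$ with $x=\sum_i\lambda_ia_{c_i}$ and

$$s=\sum_i\lambda_if_{c_i}(x)=\sum_{i,j}\lambda_i\lambda_jf_{c_i}(a_{c_j})\le0,$$

by (3). So $K$ misses $\{0\}\times(0,\infty)$, and (A) gives $(u,\alpha)\ne0$ such that

$$\langle u,a_c-x\rangle+\alpha f_c(x)\le\alpha s\qquad\text{for all chains } c \text{ and all } s>0.$$

Hence $\alpha\ge0$, and the left side is at most $0$. If $\alpha=0$, then $u\in N_D(x)=\{0\}$, which is excluded. Therefore $u/\alpha\in\overline\Gamma(x)$. □

The second lemma locates the directions in which values can escape to infinity.

**Lemma 3.2.** *Assume that $(y_k,y_k^*)\in G$, $y_k\to b$, $\|y_k^*\|\to\infty$ and $y_k^*/\|y_k^*\|\to z$. Then $\langle z,x-b\rangle\le0$ for every $x\in\mathrm{dom}\,\overline\Gamma$. In particular, $z\in N_D(b)$.*

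*Proof.* Apply (5) to $(y_k,y_k^*)$, divide by $\|y_k^*\|$ and pass to the limit. The last assertion follows from $\mathrm{dom}\,\Gamma\subseteq\mathrm{dom}\,\overline\Gamma$. □

## 4. Continuity of the mapping

We begin with a local formula, which does not assume maximality.

**Proposition 4.1.** *Assume that $\mathrm{int}\,D\ne\emptyset$ and $x\in D$, and that all points of $D$ near $x$ lie in the closure of $S\cap\mathrm{dom}\,\Gamma$. Then*

$$\overline\Gamma(x)=\mathrm{co}\,\Gamma_l(x,S)+N_D(x)=\Gamma_c(x,S)+N_D(x).$$

*Proof.* By (6), it suffices to show that each $x^*\in\overline\Gamma(x)$ lies in $\mathrm{co}\,\Gamma_l(x,S)+N_D(x)$. Set

$$q(v)=\frac{v-x^*}{1+\|v-x^*\|}.$$

Let $Z$ consist of the unit vectors of $N_D(x)$ together with all limits of $q(y_k^*)$ along sequences satisfying (2). Both parts are closed subsets of the closed unit ball, so $Z$ is compact.

Each $z\in Z$ is of one of two kinds.

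- If $\|z\|<1$, the corresponding $y_k^*$ converge to $u=x^*+z/(1-\|z\|)$. So $z$ is a positive multiple of $u-x^*$, with $u\in\Gamma_l(x,S)$.
- If $\|z\|=1$, then $z\in N_D(x)$, either by definition or by Lemma 3.2.

i) We claim that $0\in\mathrm{co}\,Z$. If not, (A) gives $h$ with $\langle z,h\rangle<0$ for all $z\in Z$. Since $Z$ contains the unit normals, (C) gives points $y_k=x+t_kh_k\in D$ with $t_k\downarrow0$ and $h_k\to h$. The set $D$ has no isolated point, so the density assumption lets us move $y_k$ by less than $t_k/k$, for large $k$, to a point of $S\cap\mathrm{dom}\,\Gamma$ other than $x$. This preserves $h_k\to h$.

Take $y_k^*\in\Gamma(y_k)$. By (5), $\langle q(y_k^*),h_k\rangle\ge0$. A cluster point $z$ of $q(y_k^*)$ then belongs to $Z$ and satisfies $\langle z,h\rangle\ge0$, a contradiction.

ii) Write $0$ as a convex combination of points of $Z$. By (B), the unit normals lie in an open half-space whose boundary contains $0$, so some point of the first kind has positive weight. Grouping the two kinds, we obtain

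$$0=\sum_{i=1}^m\mu_i(u_i-x^*)+w,\qquad m\ge1,\quad\mu_i>0,\quad u_i\in\Gamma_l(x,S),\quad w\in N_D(x).$$

With $\mu=\sum_i\mu_i$, this reads $x^*=\sum_i(\mu_i/\mu)\,u_i+w/\mu$. □

We can now prove the characterization.

**Theorem 4.2.** *Let $\Gamma:\mathbb{R}^n\rightrightarrows\mathbb{R}^n$ be monotone (cyclically monotone). Assume that $D=\overline{\mathrm{co}}\,(\mathrm{dom}\,\Gamma)$ has at least two points, and let $S\subseteq D$ be dense in $D$. The following are equivalent.*

1. *$\Gamma$ is maximal monotone (maximal cyclically monotone).*
2. *$\mathrm{dom}\,\Gamma$ is almost convex, and $\Gamma(x)=\Gamma_c(x,S)+N_D(x)$ for all $x\in D$.*

*When they hold, $\Gamma(x)=\mathrm{co}\,\Gamma_l(x,S)+N_D(x)$ for all $x\in D$.*

*Proof.* i) *Reduction to $\mathrm{int}\,D\ne\emptyset$.* Translate so that $0\in D$, and let $L\ne\{0\}$ be the linear span of $D$. Under either condition, $\Gamma(x)+N_D(x)=\Gamma(x)$ on $D$. Since $L^\perp\subseteq N_D(x)$, we may therefore assume that $\Gamma(x)=\Gamma^0(x)+L^\perp$, where $\Gamma^0(x)=\Gamma(x)\cap L$.

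Adding arbitrary vectors of $L^\perp$ to $y^*$ in (5) shows that $\mathrm{dom}\,\overline\Gamma\subseteq L$. On $L$, components in $L^\perp$ do not affect (4). Hence each of $\overline\Gamma(x)$, $\Gamma_l(x,S)$, $\Gamma_c(x,S)$ and $N_D(x)$ is the sum of $L^\perp$ and the corresponding set for $\Gamma^0:L\rightrightarrows L$. It thus suffices to prove the theorem for $\Gamma^0$ in the space $L$, where $D$ has an interior point. Fix such a point $a$.

ii) *1 implies 2.* Here $\Gamma=\overline\Gamma$, so Lemma 3.1 gives $\mathrm{int}\,D\subseteq\mathrm{dom}\,\Gamma$. Moving points of the domain slightly towards $a$ puts them in the convex set $\mathrm{int}\,D$, so the domain is almost convex. Moreover $S\cap\mathrm{int}\,D$ is dense in $D$ and lies in the domain. Proposition 4.1 now gives both formulas for $\Gamma(x)$.

iii) *2 implies 1.* Almost convexity gives $\mathrm{cl}\,(\mathrm{dom}\,\Gamma)=D$. At each $x\in\mathrm{dom}\,\Gamma$ the formula forces $\Gamma_l(x,S)\ne\emptyset$, so $x$ is a limit of points of $S\cap\mathrm{dom}\,\Gamma$. This set is therefore dense in $D$, and Proposition 4.1 gives $\overline\Gamma=\Gamma$ on $D$.

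It remains to exclude a point $x\in\mathrm{dom}\,\overline\Gamma$ outside $D$. Given such a point, let $b\in(a,x)$ be the point where the segment leaves $D$. By (B), each nonzero $z\in N_D(b)$ satisfies $\langle z,a-b\rangle<0$, hence $\langle z,x-b\rangle>0$. Lemma 3.2 then shows that

$$y_k^*\text{ is bounded whenever } (y_k,y_k^*)\in G \text{ and } y_k\to b.\tag{7}$$

By density, there is a sequence satisfying (2) at $b$, so (7) gives $\Gamma_l(b,S)\ne\emptyset$. Since $N_D(b)\neq\{0\}$, the set $\Gamma(b)=\Gamma_c(b,S)+N_D(b)$ is unbounded. This contradicts (7) with $y_k=b$. □

**Remark 4.3.** The statement in [2] assumes only $D\ne\emptyset$, but the case $D=\{a\}$ has to be excluded. In that case $\Gamma$ is maximal, in either sense, exactly when $\Gamma(a)=\mathbb{R}^n$. On the other hand, $\Gamma_c(a,S)$ is empty, because (2) requires $y_k\ne a$. Theorem 4.2 covers every other case.

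The two consequences drawn in [2] follow along the same lines as there.

**Corollary 4.4.** *A cyclically monotone mapping on $\mathbb{R}^n$ is maximal cyclically monotone if and only if it is maximal monotone.*

*Proof.* The criteria of Theorem 4.2 and Remark 4.3 are the same for both properties. □

**Corollary 4.5 (Minty [7]).** *A monotone mapping $\Gamma$ on $\mathbb{R}^n$ is maximal monotone if and only if $\Gamma+I$ is onto.*

*Proof.* i) Let $\Gamma$ be maximal. The criteria of Theorem 4.2 and Remark 4.3 are unchanged when $I$ is added, so $\Gamma+I$ and $\Sigma=(\Gamma+I)^{-1}$ are maximal monotone. By monotonicity of $\Gamma$, the mapping $\Sigma$ is single-valued and $1$-Lipschitz on its domain. Its graph is closed, so its domain is closed. Being almost convex, this domain is convex. At a boundary point, the value of $\Sigma$ would be invariant under addition of a nonzero normal, which is impossible. Hence $\mathrm{dom}\,\Sigma=\mathbb{R}^n$.

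ii) Let $\Gamma+I$ be onto and $x^*\in\overline\Gamma(x)$. Choose $(y,y^*)\in G$ with $y+y^*=x+x^*$. Then (5) reads $-\|y-x\|^2\ge0$, so $(x,x^*)=(y,y^*)\in G$. □

We close with a comparison to earlier work.

i) *The original argument.* In [2], the domain is studied through local boundedness, reduction to finite subsystems by compactness, and a theorem of the alternative. This is done once for each kind of monotonicity. The local formula is quoted from [3] and then extended to the cyclic case. Here Lemma 3.1 replaces the study of the domain, and Proposition 4.1 proves both local formulas [2, Theorems 5.1 and 5.2]. Step iii) of Theorem 4.2 deals with the points outside $D$, which are not discussed explicitly in [2].

ii) *Other proofs of the formula.* For subdifferentials, the model for (1) is Rockafellar's theorem [10, Theorem 25.6], proved through extreme points, exposed points and Straszewicz's theorem. Versions for maximal monotone mappings whose domain has nonempty interior are in [11, Theorem 12.67] and, in Banach spaces, in Borwein and Yao [1]. Nguyen and Khanh [8, Corollary 4.1] obtain one by computing the support function of $\Gamma(x)$ inside, on the boundary of, and outside the tangent cone. They take local boundedness and the near convexity of the domain as known. Proposition 4.1 needs none of these preliminaries. Its convex combination is finite, so no closure has to be handled.

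iii) *Related characterizations.* The almost convexity of the domain is due to Minty [6]. Löhne [5] characterized maximality by near convexity of the domain, closedness of the graph, convexity of the values and a condition on their recession cones. Voisei [13] revisited that result using restrictions to lines and the sum theorem, and extended it to Banach spaces. The proof of Theorem 4.2 uses no sum theorem, surjectivity theorem, fixed point theorem or maximal extension.

iv) *Borrowed ideas.* The functions $f_c$ are Rockafellar's [9]. The double sum in Lemma 3.1 appears in [2], and using it in a single separation follows the Hahn–Banach approach of Simons [12]. Lemma 3.2 is the usual normalization argument. Testing monotonicity along a direction $h$ is also standard; see for instance [8]. The map $q$ is a form of the compactification by directions in [11, Chapter 3]. The step that we have not found in earlier work is the application of Gordan's alternative to the compact set $Z$, which handles finite limits and normals at once.

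## References

[1] J. M. Borwein, L. Yao: Structure theory for maximally monotone operators with points of continuity, J. Optim. Theory Appl. 157 (2013) 1–24; arXiv:1203.1101.

[2] J.-P. Crouzeix, E. Ocaña Anaya: Maximality is nothing but continuity, J. Convex Analysis 17 (2010) 521–534.

[3] J.-P. Crouzeix, E. Ocaña Anaya, W. Sosa: A construction of a maximal monotone extension of a monotone map, ESAIM Proc. 20 (2007) 93–104.

[4] C. J. Himmelberg: Fixed points of compact multifunctions, J. Math. Anal. Appl. 38 (1972) 205–207.

[5] A. Löhne: A characterization of maximal monotone operators, Set-Valued Anal. 16 (2008) 693–700.

[6] G. J. Minty: On the maximal domain of a "monotone" function, Michigan Math. J. 8 (1961) 135–137.

[7] G. J. Minty: Monotone (nonlinear) operators in Hilbert space, Duke Math. J. 29 (1962) 341–346.

[8] B. T. Nguyen, P. D. Khanh: Faces and support functions for the values of maximal monotone operators, arXiv:1911.04892.

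[9] R. T. Rockafellar: Characterization of the subdifferentials of convex functions, Pacific J. Math. 17 (1966) 497–510.

[10] R. T. Rockafellar: Convex Analysis, Princeton University Press, Princeton (1970).

[11] R. T. Rockafellar, R. J.-B. Wets: Variational Analysis, Springer, Berlin (1998).

[12] S. Simons: From Hahn–Banach to Monotonicity, 2nd Ed., Lecture Notes in Mathematics 1693, Springer, Berlin (2008).

[13] M. D. Voisei: Maximal monotone operators with non-empty domain interior; characterizations and continuity properties, arXiv:1102.5055.
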